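# EXACT BOUNDARY CONTROL OF REACTION-DIFFUSION SYSTEMS IN A BOX BY FINITELY MANY SCALAR FLUXES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider reaction-diffusion systems in a rectangular box of dimension $n\ge2$. One species is supplied or withdrawn through $n$ faces, at rates depending on time only. With linear kinetics, no finite family of scalar boundary inputs gives null controllability. For analytic kinetics satisfying explicit algebraic conditions, and for almost all diffusion constants and side lengths, we prove that the nonlinear system can be steered exactly to a constant equilibrium, in any positive time, from every nearby state with the same conserved quantities. The cost is of Hölder type, with threshold exponent $1/n$. The result covers generic quadratic kinetics and the reaction $\mathrm A+\mathrm B\rightleftharpoons\mathrm C$. For this reaction and a positive equilibrium it extends, in large time, to all bounded nonnegative initial states with the correct total of B and C.

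2020 *Mathematics Subject Classification.* 93B05, 35K57, 49J20.

*Key words and phrases.* Exact controllability, reaction-diffusion system, scalar boundary controls.

## 1. Introduction

We ask whether a reaction in a three-dimensional vessel can be brought exactly to a desired state by regulating a few flow rates. A basic example is $\mathrm A+\mathrm B\rightleftharpoons\mathrm C$. Let $\Omega=\prod_{j=1}^n(0,\ell_j)$, with $n=3$ in the physical case, and let $\Gamma_j$ be the face $x_j=0$. The concentrations satisfy

$$
\begin{aligned}
u_t-d_1\Delta u&=-\kappa_+uv+\kappa_-w,\\
v_t-d_2\Delta v&=-\kappa_+uv+\kappa_-w,\\
w_t-d_3\Delta w&=\kappa_+uv-\kappa_-w.
\end{aligned}\tag{1}
$$

We prescribe $d_1\partial_\nu u=c_j(t)$ on $\Gamma_j$, and all other boundary fluxes vanish. The controls $c_j$ may have either sign.

Optimal boundary control of such processes, without the backward reaction, is studied in [4, 13, 21]. Our starting point is the paper of Yang, Sun and Zhang [21], where the control is a time-dependent flux of the first substance. They approach a desired state $\bar y$ by minimizing, under box constraints, a functional of which

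$$
J_\beta(c)=\frac\beta2\|y(T)-\bar y\|_{L^2(\Omega)}^2+\frac12\|c\|_{L^2(0,T)}^2,\qquad y=(u,v,w),\tag{2}
$$

is a special case. Existence theorems and optimality conditions leave open whether $\bar y$ can be attained at all.

Linear theory suggests that it cannot. A scalar input controls the heat equation on an interval [12]. In higher dimensions the sum of the reciprocal eigenvalues diverges, and this excludes null controllability by finitely many inputs, whatever their spatial profiles [3]. With the fluxes above, the linearized system does not even influence the Fourier modes that depend on two or more variables.

We show that the reaction terms remove this obstruction. We treat the general system

$$
y_t=D\Delta y+f(y)\quad\text{in }Q=\Omega\times(0,T),\qquad y(0)=y^0,\tag{3}
$$

with the boundary conditions

$$
D\partial_\nu y=c_j(t)e_1\ \text{ on }\Gamma_j\quad(1\le j\le n),\qquad \partial_\nu y=0\ \text{ on the other faces}.\tag{4}
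$$

Here $y\in\mathbb R^m$, $e_1$ is the first coordinate vector, and $D=\operatorname{diag}(d_1,\dots,d_m)$ with $d_i>0$.

Suppose that $f$ satisfies conditions $(H)_1$–$(H)_3$ below at a constant equilibrium $\bar y$. For almost every $(d,\ell)$, Theorem 3.1 steers every nearby state with the correct conserved quantities exactly to $\bar y$, in any prescribed time. The controls are smooth and small, and only one face is active at any moment. For (1), Theorem 4.2 removes the smallness assumption on the initial state when the time is large enough, and keeps the concentrations nonnegative. The rectangular geometry is essential to our proof.

Le Balc'h [15] proved local exact controllability of reversible reactions, and Coron, Guerrero and Rosier [9] obtained controllability through a cubic coupling. Both papers use controls that are arbitrary functions of $(x,t)$ in a subdomain. The boundary controls for linear systems in cylinders in [6] also depend on $x$.

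With finitely many inputs, the method of Agrachev and Sarychev [1] gives approximate controllability of nonlinear parabolic equations in any dimension [18]. For bilinear inputs, Duca, Pozzoli and Urbani [11] obtain approximate results in any dimension and exact results in dimension one. The closest work is that of Beauchard and Marbach [5, Theorem 6]. They construct a nonlinearity for a one-dimensional equation whose quadratic terms recover infinitely many lost directions, using controls in a negative Sobolev space.

Compared with these works, we obtain exact controllability in several dimensions, for given mass-action kinetics, with finitely many scalar boundary inputs on one species. We know of no earlier published result of this kind.

The mechanism is as follows. Each face excites a one-dimensional family of modes, and products of the $n$ families contain all modes. There are about $K^n$ modes of frequency at most $K$, but each can be isolated by differential operators in time of order $O(K)$. The resulting cost $e^{CK\log K}$ is smaller than the gain from dissipation. We use the alternation of control and decay from Lebeau and Robbiano [16], flat parametrizations as in [14], dilations as in [20], and the return method and power series expansions described in [8].

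Section 2 introduces a triangular approximation of the state system and proves that it is controllable. Section 3 contains the main theorem and three results on its limits. Applications are given in Section 4.

## 2. The state system and its triangular approximation

Throughout, $n\ge2$ and $\partial=d/dt$. In Sections 2 and 3 we translate $\bar y$ to $0$. Put

$$
F=f'(0),\qquad H=f''(0),\qquad M_\mu=F-\mu D,\qquad V=\operatorname{span}\{F^ie_1:i\ge0\}.
$$

Let $p_\mu$ and $q_{\mu,\mu'}$ be the characteristic polynomials of $M_\mu$ and of $M_{\mu+\mu'}\otimes I-I\otimes M_{\mu'}$. Write

$$
b_\mu(s)=\operatorname{adj}(sI-M_\mu)e_1=\sum_i s^ib_{\mu,i},
$$

and define the $\mathbb R^m$-valued functions

$$
G_\mu(t)=e^{-tM_\mu}e_1,\qquad
G_{\mu,\mu'}(t)=\sum_i(-\partial)^i\Big(e^{-tM_{\mu+\mu'}}H\big[e^{tM_{\mu'}}e_1,\,b_{\mu,i}\big]\Big).\tag{5}
$$

By the Cayley–Hamilton theorem, $p_\mu(-\partial)G_\mu=0$ and $q_{\mu,\mu'}(-\partial)G_{\mu,\mu'}=0$.

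Our assumptions are the following.

$(H)_1$: The function $f$ is real analytic near $0$, takes its values in $V$, and satisfies $f(0)=0$.

$(H)_2$: For some real value of $(d,\mu)$, the $m$ components of $G_\mu$ are linearly independent.

$(H)_3$: For some real value of $(d,\mu,\mu')$, the $m$ components of $G_{\mu,\mu'}$ are linearly independent.

These conditions concern $f$ alone. Conservation laws are allowed by $(H)_1$, and $(H)_2$ is a Kalman condition. For $m=1$, $(H)_3$ means $f''(0)\ne0$.

**Definition 2.1.** A *solution* of (3)–(4) is a bounded function $y\in L^2(0,T;H^1(\Omega)^m)\cap C([0,T];L^2(\Omega)^m)$, with values in a compact subset of the domain of $f$, such that $y(0)=y^0$ and

$$
\frac d{dt}\int_\Omega y\varphi+D\int_\Omega\nabla y\,\nabla\varphi=\int_\Omega f(y)\varphi+e_1\sum_jc_j\int_{\Gamma_j}\varphi\qquad\text{for all }\varphi\in H^1(\Omega).
$$

Solutions are unique by Gronwall's inequality. For $k\in\mathbb Z^n$, set

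$$
y_k=\frac1{|\Omega|}\int_\Omega y\prod_j\cos\frac{\pi k_jx_j}{\ell_j}\,dx,\qquad\theta_j=\frac{\pi^2}{\ell_j^2},\qquad\mu_k=\sum_j\theta_jk_j^2 .
$$

The $y_k$ are the Fourier coefficients of the even periodic extension of $y$. In Sections 2 and 3 we write $c_j$ for $c_j/\ell_j$, which changes only constants. Then (3)–(4) is equivalent to

$$
\dot y_k=M_{\mu_k}y_k+(f(y)-Fy)_k+B_kc,\qquad B_kc=e_1\sum_{j:\ \operatorname{supp}k\subset\{j\}}c_j .\tag{6}
$$

We have $\|e^{tM_\mu}\|\le e^{(\|F\|-\mu\min d_i)t}$ for $t,\mu\ge0$. Hence the Duhamel integral of $B_kc$ is at most $C\|c\|_\infty/(1+|k|^2)$, and it vanishes unless $k$ lies on a coordinate axis. These bounds are summable. In particular, a contraction in $L^\infty(Q)$ gives a solution whenever $\|y^0\|_\infty+\|c\|_\infty$ is small.

Give the mode $k$ the weight $\omega(k)=\max(1,|\operatorname{supp}k|)$. For $p\ge2$,

$$
\omega(k^1+\dots+k^p)\le\omega(k^1)+\dots+\omega(k^p),\tag{7}
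$$

with equality exactly when the $k^i$ are nonzero and have pairwise disjoint supports. The substitution $y_k=\varepsilon^{\omega(k)}Y_k$, $c=\varepsilon h$ turns (6) into

$$
\dot Y_k=M_{\mu_k}Y_k+N^\varepsilon_k(Y)+B_kh,\tag{8}
$$

where

$$
N_k^\varepsilon(Y)=\sum_{p\ge2}\frac1{p!}\sum_{k^1+\dots+k^p=k}\varepsilon^{\sum_i\omega(k^i)-\omega(k)}f^{(p)}(0)[Y_{k^1},\dots,Y_{k^p}].
$$

At $\varepsilon=0$ we obtain the *triangular system*

$$
\dot Z_k=M_{\mu_k}Z_k+\sum_{\{S_1,\dots,S_p\}}f^{(p)}(0)[Z_{k_{S_1}},\dots,Z_{k_{S_p}}]+B_kh .\tag{9}
$$

The sum runs over the partitions of $\operatorname{supp}k$ into at least two nonempty blocks, and $k_S$ agrees with $k$ on $S$ and vanishes elsewhere. System (9) is invariant under the dilations

$$
Z_k\mapsto a^{\omega(k)}Z_k,\qquad h\mapsto ah\qquad(a>0).\tag{10}
$$

All sequences are even in each $k_j$. We write $\|Y\|=\sum_{k\in\mathbb Z^n}|Y_k|$.

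**Lemma 2.1.** Let $f$ be analytic near $0$ with $f(0)=0$, and let $T>0$. If $\rho=\|Y(0)\|+\|h\|_\infty$ is small enough, then (8) has a solution in $C([0,T];\ell^1)$ for every $\varepsilon\in[0,1]$, and

$$
\|Y(t)\|\le C\rho,\qquad\|N^\varepsilon(Y(t))\|\le C\|Y(t)\|^2,\qquad\|Y(t)-Z(t)\|\le C\varepsilon .
$$

Here $Z$ solves (9) with the same data. The constant $C$ and the smallness threshold do not depend on $\varepsilon$.

*Proof.* Analyticity gives $\|f^{(p)}(0)\|/p!\le C^p$. Use (7) and the convolution inequality in $\ell^1$. On a small ball of radius $R$, the map $N^\varepsilon$ is bounded by $C\|Y\|^2$ and has Lipschitz constant $CR$, uniformly in $\varepsilon$. Moreover $\|N^\varepsilon-N^0\|\le C\varepsilon$ on this ball. The control contributes at most $C\|h\|_\infty$ to Duhamel's formula. The contraction principle and Gronwall's inequality give the assertions. $\square$

We next exclude resonances. If $q(-\partial)G=0$ and $\deg q=N$, put

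$$
J(G)=\big[G(0),-G'(0),\dots,(-\partial)^{N-1}G(0)\big],\qquad W(G)=\det\big(J(G)J(G)^{\mathsf T}\big).
$$

Thus $(H)_2$ and $(H)_3$ say that the polynomials $W(G_\mu)$ and $W(G_{\mu,\mu'})$ in $(d,\mu,\mu')$ are not identically zero.

**Definition 2.2.** For $K\ge2$, consider all numbers

$$
\begin{gathered}
W(G_\mu),\qquad\operatorname{Res}(p_\mu,p_{\tilde\mu}),\\
W(G_{\mu,\mu'}),\qquad\operatorname{Res}(q_{\mu,\mu'},p_{\tilde\mu}),\qquad\operatorname{Res}(q_{\mu,\mu'},q_{\tilde\mu,\mu'}),
\end{gathered}\tag{11}
$$

where Res denotes the resultant and

$$
\mu=\theta_jl^2,\quad\tilde\mu=\theta_j\tilde l^{\,2},\qquad 1\le j\le n,\quad1\le l\le K,\quad0\le\tilde l\le K,\quad\tilde l\ne l.
$$

In the second line of (11), $j\ge2$ and $\mu'=\mu_k$ for a nonzero $k\in\{0,\dots,K\}^n$ supported in $\{1,\dots,j-1\}$. The pair $(d,\ell)$ is *nonresonant* if there is $C$ such that, for every $K\ge2$, all these numbers have modulus at least $K^{-C}$.

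**Lemma 2.2.** Under $(H)_2$ and $(H)_3$, almost every $(d,\ell)\in(0,\infty)^{m+n}$ is nonresonant.

*Proof.* The numbers (11) are polynomials in $(d,\theta)$ whose degrees are bounded by some $N_0$. We claim that each has a coefficient whose modulus is bounded below independently of the indices.

For $W(G_{\mu,\mu'})$, choose $i$ with $k_i\neq0$ and set all $\theta$'s except $\theta_i,\theta_j$ equal to zero. The resulting coefficients are those of a fixed nonzero polynomial, multiplied by positive integers. The same argument applies to $W(G_\mu)$.

Each resultant is homogeneous in $(F,\theta)$, so its part of highest degree in $\theta$ is obtained by setting $F=0$. This part is a product of polynomials with integer coefficients. In each factor, the coefficient of $\theta_j$ has the form $\pm(d_al^2-d_b\tilde l^{\,2})$, which is a nonzero polynomial because $l\ne\tilde l$. The product therefore has a nonzero integer coefficient, and the claim follows.

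For a polynomial $P$ of degree at most $N_0$ with a coefficient bounded below, the set $\{|P|<\eta\}$ has measure at most $C\eta^{1/N_0}$ in any fixed ball, for $0<\eta<1$ [7]. There are $O(K^{n+1})$ polynomials in (11). Take $\eta=K^{-N_0(n+3)}$ and apply the Borel–Cantelli lemma. This gives the required bound almost everywhere for large $K$. Increasing $C$ gives it for all $K\ge2$. $\square$

For the rest of this section let

$$
K\ge2,\qquad0<\sigma\le K^{-2},\qquad\Lambda=\sigma^{-K}.
$$

Constants do not depend on $K$ or $\sigma$. We call a quantity *moderate* if it is bounded by $\Lambda^C$. Controls are measured in $C^K$ and finite families of modes in the maximum norm.

**Lemma 2.3.** Let $G:\mathbb R\to\mathbb R^r$, $r\le m$, satisfy

$$
q(-\partial)G=0,\qquad\|J(G)\|\le K^{C_0},\qquad W(G)\ge K^{-C_0}.
$$

Let $\Pi$ be a product of at most $2K$ polynomials $p$ with $|\operatorname{Res}(q,p)|\ge K^{-C_0}$. Assume that $q$ and all these $p$ are real and monic, of degree at most $m^2$, with coefficients bounded by $K^{C_0}$. Then for every $a\in\mathbb R^r$ there is $\psi\in C_c^\infty(0,\sigma)$ such that

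$$
\int_0^\sigma G\,\Pi(\partial)\psi\,dt=a,\qquad\|\Pi(\partial)\psi\|_{C^{K+m}}\le\Lambda^C|a| .
$$

*Proof.* Let $N=\deg q$ and let $E$ be the companion matrix of $q$, so that $E^ie_1=e_{i+1}$ for $i<N$. With $J=J(G)$ we have $G(t)=Je^{-tE}e_1$, since both sides solve the same initial value problem.

Fix $\chi_0\in C_c^\infty(0,1)$ with $\chi_0\ge0$, $\int\chi_0=1$ and $\|\chi_0^{(i)}\|_\infty\le C^{i+1}(i!)^2$. Put

$$
\sigma'=\frac{\sigma}{1+2\|E\|}\ge\sigma^C,\qquad\chi(t)=\frac{\chi_0(t/\sigma')}{\sigma'},\qquad X=\int\chi(t)e^{-tE}dt .
$$

Then $\|X-I\|\le e^{1/2}-1<2/3$. Take $\psi=P(\partial)\chi$ with $\deg P<N$. Integration by parts gives

$$
\int G\,\Pi(\partial)\psi\,dt=J\,\Pi(E)\,X\,P(E)e_1 .
$$

The vector $P(E)e_1$ is the coefficient vector of $P$. We choose it to be $X^{-1}\Pi(E)^{-1}J^{\mathsf T}(JJ^{\mathsf T})^{-1}a$.

Since $\det p(E)=\operatorname{Res}(q,p)$, Cramer's rule gives $\|p(E)^{-1}\|\le K^C$ for each factor. Thus $\Pi P$ has degree $O(K)$ and coefficients at most $K^{CK}|a|$. The derivatives of $\chi$ of order $O(K)$ are moderate, which proves the estimate. $\square$

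For $1\le r\le n$, let $\Sigma_r$ consist of the equations (9) with $k\in\{0,\dots,K\}^r\times\{0\}^{n-r}$ and with the controls $h_1,\dots,h_r$. It is a closed finite-dimensional system.

**Theorem 2.1.** Let $(d,\ell)$ be nonresonant and $1\le r\le n$. Any two moderate states of $\Sigma_r$ whose zero modes lie in $V$ can be joined in time $\sigma$ by a moderate control $h\in C_c^\infty(0,\sigma)^r$. The components of $h$ have disjoint supports.

*Proof.* We make two preliminary observations. First, $\|e^{tM_{\mu_k}}\|\le C$ for the modes under consideration and $|t|\le\sigma$. By induction on $|\operatorname{supp}k|$, moderate data and controls therefore give moderate trajectories, both forward and backward in time. Second, we may divide $(0,\sigma)$ into $K^{C}$ equal parts without changing the meaning of "moderate".

(i) *Modes on one axis.* Starting from rest, the equation $\dot Z=M_\mu Z+he_1$ has the solution

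$$
Z=b_\mu(\partial)\varphi\quad\text{when}\quad h=p_\mu(\partial)\varphi,\quad\varphi\in C_c^\infty(0,\sigma).\tag{12}
$$

Such a control does not change the final value of this mode.

Fix $j$ and $0\le l\le K$. Apply Lemma 2.3 with

$$
G=G_{\theta_jl^2},\qquad\Pi=\prod_{0\le\tilde l\le K,\ \tilde l\ne l}p_{\theta_j\tilde l^2}.
$$

For $l=0$ we regard $G_0$ as a function with values in $V$; then $J(G_0)$ is onto by the definition of $V$. The control $h_j=\Pi(\partial)\psi$ changes the final value of the $l$-th mode on the $j$-th axis by any prescribed vector, which must lie in $V$ if $l=0$. By (12), it leaves unchanged the final values of the modes $\tilde l\neq l$, $0\le \tilde l\le K$, on that axis. Adding such controls proves the theorem for $r=1$.

(ii) *One product.* Let $r\ge2$. Denote the modes of $\Sigma_{r-1}$ by $Z_k$, and the remaining modes of $\Sigma_r$ by

$$
\zeta=(Z_{k,l}),\qquad k\in\{0,\dots,K\}^{r-1},\quad1\le l\le K.
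$$

Let $Z'=(Z_k)_{k\ne0}$. The control $h_r$ does not influence $Z'$, and the zero mode influences no other mode. In each partition in the equation for $Z_{k,l}$, exactly one block contains $r$. Consequently

$$
\dot\zeta=\mathcal M\zeta+\mathcal N(Z')\zeta+\mathcal Bh_r\tag{13}
$$

is linear in $(\zeta,h_r)$. Here $\mathcal M$ is block diagonal, and $\|\mathcal N(Z')\|\le C|Z'|$ for $|Z'|\le1$.

Fix $k\ne0$ and put $\mu'=\mu_k$. Consider an interval, translated to $(0,\sigma)$, on which $h_1=\dots=h_{r-1}=0$, $Z_k(t)=\lambda e^{tM_{\mu'}}e_1$ with $\lambda>0$, and all other entries of $Z'$ vanish. We call this a *$k$-window*. A *$0$-window* is an interval on which these controls and $Z'$ vanish.

If $\zeta$ starts from zero in a $k$-window, only the entries $Z_{0,l}$ and $Z_{k,l}$ can become nonzero, as one sees by induction on the size of the support. With $\mu=\theta_rl^2$ they satisfy

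$$
\dot Z_{0,l}=M_\mu Z_{0,l}+h_re_1,\qquad\dot Z_{k,l}=M_{\mu+\mu'}Z_{k,l}+H[Z_k,Z_{0,l}].
$$

For $h_r=p_\mu(\partial)\varphi$, formulas (12) and (5) give

$$
Z_{0,l}(\sigma)=0,\qquad Z_{k,l}(\sigma)=\lambda e^{\sigma M_{\mu+\mu'}}\int_0^\sigma G_{\mu,\mu'}\varphi\,dt .\tag{14}
$$

The last integral vanishes if $\varphi\in q_{\mu,\mu'}(\partial)C_c^\infty(0,\sigma)$. Now fix $l$ and take

$$
h_r=p_\mu(\partial)\Pi(\partial)\psi,\qquad\Pi=\prod_{0\le\tilde l\le K,\ \tilde l\ne l}p_{\theta_r\tilde l^2}\,q_{\theta_r\tilde l^2,\mu'} .
$$

At the end of the window every entry of $\zeta$ other than $Z_{k,l}$ is zero, and the zero mode is unaffected. By (14) and Lemma 2.3, $Z_{k,l}(\sigma)$ can be prescribed.

Summing over $l$, we can prescribe the whole block $(Z_{k,l}(\sigma))_l$ at a cost of $\lambda^{-1}\Lambda^C$ times its norm. By (i), the block $(Z_{0,l}(\sigma))_l$ can be prescribed in the same way in a $0$-window.

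(iii) *Induction.* Assume the theorem for $r-1$, and divide $(0,\sigma)$ into three equal phases, the middle one being $(t_0,t_1)$. We first choose $h_1,\dots,h_{r-1}$.

In the first phase, steer $\Sigma_{r-1}$ to zero. In the third, steer it from zero to its target. Put $h_r=0$ in both. Solving (13) forward through the first phase and backward through the third gives a moderate starting value at $t_0$ and a moderate required value at $t_1$ for $\zeta$.

In the middle phase, use the induction hypothesis $O(K^{r-1})$ times. This produces a moderate trajectory of $\Sigma_{r-1}$ from zero to zero which contains a $k$-window for every $k$, with $\lambda=1$ for $k\ne0$. Dilate this trajectory by (10), with a factor $a\in(0,1)$ to be chosen. Then $\lambda\ge a^n$ in these windows, and $|Z'|\le a\Lambda^C$ on $(t_0,t_1)$.

It remains to choose $h_r$ in the windows. Let $\Psi(t,s)$ be the propagator of (13), and let $s_k$ be the end of the $k$-window. Given a vector $\xi$ in the state space of (13), let $\xi^k$ be its $k$-th block, extended by zero. In the $k$-window use the control from (ii) that would take $\zeta$ from zero to $e^{(s_k-t_1)\mathcal M}\xi^k$. By linearity,

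$$
\zeta(t_1)=\Psi(t_1,t_0)\zeta(t_0)+\sum_k\Psi(t_1,s_k)e^{(s_k-t_1)\mathcal M}\xi^k .
$$

By Duhamel's formula, the sum equals $(I+\mathcal R)\xi$ with $\|\mathcal R\|\le a\Lambda^{C_1}$, provided $a\Lambda^{C_1}\le1$. The constant $C_1$ does not depend on $a$. Take $a=\frac12\Lambda^{-C_1}$. Then a moderate $\xi$ gives the required value of $\zeta(t_1)$, and $h_r$ is moderate.

The control $h_r$ does not alter $\Sigma_{r-1}$ outside the windows. Hence that subsystem also reaches its target. $\square$

## 3. Exact controllability and its limits

We now prove the main result.

**Theorem 3.1.** Assume $(H)_1$–$(H)_3$, and let $(d,\ell)$ be nonresonant, as it is almost everywhere. For every $T>0$ and $0<\alpha<1/n$ there is $\delta_0>0$ with the following property. If

$$
\delta:=\|y^0\|_{L^\infty(\Omega)}\le\delta_0,\qquad\int_\Omega y^0\,dx\in V,
$$

then there is $c\in C_c^\infty(0,T)^n$ such that the solution of (3)–(4) satisfies

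$$
y(T)=0,\qquad\|c\|_\infty+\|y\|_{L^\infty(Q)}\le\delta^\alpha .
$$

At each time at most one component of $c$ is nonzero.

The condition on the mean is necessary, since $\frac d{dt}\int_\Omega y\in V$ by $(H)_1$.

*Proof.* Choose $0<\gamma<1/(2n+2)$ with $(1-\gamma)/n>\alpha$, and define

$$
[y]_a=\sum_ka^{-\omega(k)}|y_k| .
$$

(i) *One step.* Suppose that $[y(0)]_a\le1$, where $a$ is small, and that the mean of $y(0)$ lies in $V$. Put

$$
L=\log(1/a),\quad K=\lceil L^{2/3}\rceil,\quad\sigma=K^{-2},\quad\tau=L^{-1/4},\quad\varepsilon=a^{1-\gamma}.
$$

Apply Theorem 2.1 with $r=n$, the initial state $(a^{-\omega(k)}y_k(0))$ and the target zero. Multiply the resulting control by $a$, extend it by zero to $(0,\sigma+\tau)$, and call it $c$. Then

$$
\|c\|_{C^K}\le aK^{CK}\le a^{1-\gamma/2}.\tag{15}
$$

Use the variables $Y_k=\varepsilon^{-\omega(k)}y_k$ and $h=c/\varepsilon$. Since $\|Y(0)\|\le a^\gamma$ and $\|h\|_\infty\le a^{\gamma/2}$, Lemma 2.1 applies on $[0,\sigma+\tau]\subset[0,1]$. In particular,

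$$
\|y(t)\|_\infty\le\varepsilon\|Y(t)\|\le a^{1-\gamma}.\tag{16}
$$

Let $Z$ solve (9) with the data of $Y$. By the invariance (10), $Z_k(\sigma)=0$ whenever $|k|_\infty\le K$. These modes form a closed system, so they remain zero afterwards. On the other modes the linear semigroup is bounded by $e^{(C-c_0K^2)t}$ with $c_0>0$. Since $\|N^0(Z)\|\le C\|Z\|$ and $K^2\tau\ge L^{13/12}$, Gronwall's inequality gives

$$
\|Z(\sigma+\tau)\|\le Ce^{-c_0K^2\tau}\le\varepsilon .
$$

Lemma 2.1 now yields $\|Y(\sigma+\tau)\|\le C\varepsilon$. For $a'=a^{1+1/(2n)}$ we conclude that

$$
[y(\sigma+\tau)]_{a'}\le C\varepsilon(\varepsilon/a')^n=Ca^{1/2-\gamma(n+1)}\le1 .\tag{17}
$$

The mean of $y$ still lies in $V$.

(ii) *Iteration.* We may assume $\delta>0$. Take $c=0$ on $(0,T/2)$. The even periodic extension of $y$ solves (3) on a torus. Parabolic smoothing gives

$$
\sum_k|y_k(T/2)|\le C\|y(T/2)\|_{H^n}\le C_2\delta .
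$$

Thus $[y(T/2)]_{a_0}\le1$ for $a_0=(C_2\delta)^{1/n}$.

By (17), step (i) can be repeated with $a_{i+1}=a_i^{1+1/(2n)}$. The total duration is at most

$$
2\sum_{i\ge0}\big(\log(1/a_i)\big)^{-1/4}\le C\big(\log(1/a_0)\big)^{-1/4}.
$$

For small $\delta_0$, the steps therefore accumulate at a time $T_*<T$. By (16), $y(t)\to0$ uniformly as $t\uparrow T_*$. By (15), every derivative of $c$ tends to zero there. Extend $y$ and $c$ by zero beyond $T_*$. Then (6) holds on $(0,T)$, and

$$
\|c\|_\infty+\|y\|_{L^\infty(Q)}\le Ca_0^{1-\gamma}\le\delta^\alpha .\qquad\square
$$

This settles the limit of the optimal control problem (2) for such data.

**Corollary 3.1.** Under the assumptions of Theorem 3.1, fix $T>0$ and a sufficiently small $\eta>0$, and impose the constraints $|c_j|\le\eta$. Let $y^0$ be sufficiently small, with mean in $V$. Then $J_\beta$ has minimizers, and $\min J_\beta$ stays bounded as $\beta\to\infty$. Every sequence of minimizers with $\beta\to\infty$ has a subsequence converging in $L^2$ to a control of least norm among the admissible controls with $y(T)=0$.

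*Proof.* All admissible controls have solutions. The boundary term in Duhamel's formula is a uniformly convergent series of Volterra integrals. Hence weak-$*$ convergence of controls implies uniform convergence of states, and minimizers $c^\beta$ exist.

By Theorem 3.1 there are admissible controls $c^*$ with $y(T)=0$. For each of them, $J_\beta(c^\beta)\le\frac12\|c^*\|_{L^2}^2$. So every weak-$*$ cluster point $c$ reaches zero and has least norm. Taking $c^*=c$ gives $\|c^\beta\|_{L^2}\le\|c\|_{L^2}$, and the convergence is strong. $\square$

The next three propositions concern the exponent, the nonlinearity and the independence of the fluxes.

**Proposition 3.1.** The estimate in Theorem 3.1 fails for every $\alpha>1/n$.

*Proof.* Take $y^0=\delta e_1\prod_j\cos(\pi x_j/\ell_j)$. Fix a small $\rho>0$ and put $\varepsilon=(\delta/\rho)^{1/n}$, so that $\|Y(0)\|=\rho$. Suppose that $\|c\|_\infty\le\rho\varepsilon$. For $k=(1,\dots,1)$ we have $B_k=0$, and Lemma 2.1 gives

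$$
Y_k(T)=2^{-n}\rho\,e^{TM_{\mu_k}}e_1+O(\rho^2)\ne0 .
$$

Thus every control reaching zero satisfies $\|c\|_\infty>\rho^{1-1/n}\delta^{1/n}$. $\square$

The following obstruction is classical for the heat equation [3]. We include the argument for systems.

**Proposition 3.2.** Let $f(y)=Fy$, and replace (4) by $D\partial_\nu y=\sum_{i=1}^pc_i(t)g_i(x)$, with any finite $p$ and any $g_i\in L^2(\partial\Omega)^m$. For every $T$, some smooth initial state cannot be steered to zero by a control in $L^2(0,T)^p$.

*Proof.* For each $k\in\mathbb N_0^n$, choose a left eigenvector $\phi_k$ of $M_{\mu_k}$, with eigenvalue $-s_k$. There are vectors $\beta_k\in\mathbb C^p$ such that

$$
\phi_k\cdot y_k(T)=e^{-s_kT}\phi_k\cdot y_k(0)+\beta_k\cdot\hat c(s_k),\qquad\hat c(s)=\int_0^Te^{-s(T-t)}c(t)\,dt .
$$

Suppose that every single mode can be steered to zero. By linearity there are complex controls $c^i$ with $\beta_k\cdot\hat c^{\,i}(s_k)=\delta_{ik}$. In particular, at most $p$ indices share the same value of $s_k$.

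Choose a maximal family $(\hat c^{\,i})_{i\in I}$ that is independent over the meromorphic functions, and a nonzero maximal minor $\Theta$ of it. By Cramer's rule, $\Theta\hat c^{\,k}$ is a combination of this family with entire coefficients. Pairing with $\beta_k$ at $s_k$ gives $\Theta(s_k)=0$ for $k\notin I$.

The function $\Theta$ is bounded on $\operatorname{Re}s>0$. But $\operatorname{Re}s_k\asymp|s_k|\asymp\mu_k$ for large $k$, and $\sum_{k\neq0}1/\mu_k=\infty$ because $n\ge2$. This contradicts the Blaschke condition. $\square$

**Proposition 3.3.** Let $m=1$ and $f(y)=Fy+y^2$, and let $\alpha_1,\dots,\alpha_n$ be nonzero real numbers. For sufficiently small $T,\eta>0$, there are arbitrarily small initial states that cannot be steered to zero at time $T$ by controls satisfying $\|c\|_\infty\le\eta$ and $\sum_j\alpha_jc_j\equiv0$.

*Proof.* Put

$$
P_j(t)=\int_0^tc_j,\qquad R^2=\sum_j\|P_j\|_{L^2(0,T)}^2,
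$$

so that $R\le C\eta$. Let $U_j(x_j,t)$ be the solution with zero initial state in which only $c_j$ acts. By Lemma 2.1, $|U_j|\le C\eta$.

The $l$-th mode of the linear response to $c_j$ has $L^2(0,T)$ norm at most $C\min(R,(1+l^2)^{-1})$. This follows from Young's inequality, after an integration by parts for the first bound. Summing the squares and absorbing the quadratic term, we obtain $\|U_j\|_{L^2(Q)}\le CR^{3/4}$. The first Fourier coefficient $a_j$ of $U_j$ therefore satisfies

$$
\|a_j-P_j\|_{L^2(0,T)}\le C(TR+R^{3/2}).
$$

The remainder $z=y-\sum_jU_j$ has zero boundary flux and solves

$$
z_t=d_1\Delta z+Fz+z\Big(z+2\sum_jU_j\Big)+2\sum_{i<j}U_iU_j .
$$

Since $U_i$ and $U_j$ depend on different variables, $\sup_t\|z(t)\|_{L^2}\le C(\delta+R^{3/2})$, where $\delta=\|y^0\|_\infty$. Let $k$ have entries $1$ in positions $i<j$ and $0$ elsewhere. Then $y_k=z_k$, and

$$
e^{-TM_{\mu_k}}y_k(T)=y_k(0)+2\int_0^TP_iP_j\,dt+O\big(TR^2+R^{9/4}+\delta R^{3/4}+\delta^2\big).\tag{18}
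$$

The relation between the controls gives $2\sum_{i<j}\alpha_i\alpha_jP_iP_j=-\sum_j\alpha_j^2P_j^2$. Take

$$
y^0=-\delta\operatorname{sgn}(\alpha_1\alpha_2)\cos(\pi x_1/\ell_1)\cos(\pi x_2/\ell_2).
$$

Multiply (18) by $\alpha_i\alpha_j$ and sum over $i<j$. For small $T,\eta,\delta$, the right side is at most $-c_0(\delta+R^2)<0$. Hence $y(T)\ne0$. $\square$

For this equation, a single small input $c_j=\beta_jc(t)$ with all $\beta_j\ne0$ is therefore insufficient in small time.

For any system (3), no $c_j$ can be omitted. Indeed, if $c_j\equiv0$, the difference between $y$ and its reflection in the plane $x_j=\ell_j/2$ solves a homogeneous linear parabolic system with bounded zero-order coefficients. By backward uniqueness [17], it cannot vanish at time $T$ unless it vanishes initially. The same argument excludes a single flux that is uniform over all of $\partial\Omega$.

## 4. Applications

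We first give a test for $(H)_3$. Fix positive $(d,\mu,\mu')$ outside a suitable proper algebraic set, replace $D$ by $\tau D$, and let $\tau\to\infty$. The eigenvalues and left eigenvectors of $M_{\mu+\mu'}$ are

$$
\lambda_i=-\tau d_i(\mu+\mu')+F_{ii}+O(\tau^{-1}),\qquad\phi^i=e_i+O(\tau^{-1}).
$$

The eigenvalues $\lambda'_j$ of $M_{\mu'}$ have the analogous form, and the $m^2$ differences $\lambda_i-\lambda'_j$ are distinct.

For a given $i$, put $\xi=b_{\mu'}(\lambda'_1)$ and $\zeta=b_\mu(\lambda_i-\lambda'_1)$. Up to a nonzero factor, the coefficient of $e^{-(\lambda_i-\lambda_1')t}$ in $G_{\mu,\mu'}$ is the $i$-th right eigenvector of $M_{\mu+\mu'}$ multiplied by $\phi^i\cdot H[\xi,\zeta]$. So $(H)_3$ holds if

$$
\phi^i\cdot H[\xi,\zeta]\ne0\qquad\text{for every }i.\tag{19}
$$

We write

$$
X'_a=\lambda'_1+\tau d_a\mu',\qquad X_a=\lambda_i-\lambda_1'+\tau d_a\mu .
$$

For $a\ne1$, both numbers have exact order $\tau$. Their sum tends to $F_{ii}$ if $a=i$, and has exact order $\tau$ if $a\ne i$.

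**Example 1.** Adding logistic growth to the competition model in [21, Example 1] leads to the Lotka–Volterra kinetics

$$
f_a(u)=u_a\Big(r_a-\sum_{b=1}^m\gamma_{ab}u_b\Big),\qquad a=1,\dots,m.
$$

Let $\bar u$ be an equilibrium with positive entries, so that $F_{ab}=-\bar u_a\gamma_{ab}$.

**Theorem 4.1.** Suppose that $\gamma_{a1}\ne0$ for all $a$ and that $V=\mathbb R^m$. For almost every $(d,\ell)$ and every $T>0$, all states sufficiently close to $\bar u$ in $L^\infty$ can be steered exactly to $\bar u$ in time $T$ by the fluxes (4).

*Proof.* Condition $(H)_1$ is clear. For $i\ne1$, the first column of the eigenvector equation gives

$$
\phi^i_1\sim\frac{F_{i1}}{\tau(d_1-d_i)(\mu+\mu')}.
$$

Thus no left eigenvector annihilates $e_1$, which proves $(H)_2$.

The first entries of $\xi$ and $\zeta$ have exact order $\tau^{m-1}$, and we normalize them to $1$. For $a\ne1$ we have $(F\xi)_a=X_a'\xi_a$ and $(F\zeta)_a=X_a\zeta_a$, so $\xi_a,\zeta_a=O(\tau^{-1})$. Since

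$$
H_a[\xi,\zeta]=\big(\xi_a(F\zeta)_a+\zeta_a(F\xi)_a\big)/\bar u_a,
$$

it follows that $H_1[\xi,\zeta]\to-2\gamma_{11}$, while $H_a[\xi,\zeta]=(X_a+X'_a)\xi_a\zeta_a/\bar u_a$ for $a\ne1$. The latter is $O(\tau^{-1})$, and it is $O(\tau^{-2})$ if $a=i$. Hence

$$
\phi^i\cdot H[\xi,\zeta]=\phi_1^iH_1[\xi,\zeta]+O(\tau^{-2})\ne0 .
$$

This is (19), and Theorem 3.1 applies. $\square$

**Example 2.** Consider system (1) with $\kappa_\pm>0$. Fix a positive equilibrium $\bar y=(\bar u,\bar v,\bar w)$, so that $\kappa_+\bar u\bar v=\kappa_-\bar w$. Since B and C cannot leave the vessel, a necessary condition for reaching $\bar y$ is

$$
\frac1{|\Omega|}\int_\Omega(v^0+w^0)\,dx=\bar v+\bar w .\tag{20}
$$

**Theorem 4.2.** For almost every $(d,\ell)$ the following statements hold.

(a) For every $T>0$, each state that satisfies (20) and is sufficiently close to $\bar y$ in $L^\infty$ can be steered exactly to $\bar y$ in time $T$, with the estimates of Theorem 3.1.

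(b) For every $\eta>0$ and every nonnegative $y^0\in L^\infty(\Omega)^3$ satisfying (20), there are a time $T$ and controls with $|c_j|\le\eta$ such that the solution is nonnegative and $y(T)=\bar y$.

*Proof.* (i) *The algebraic conditions.* Put $g=(-1,-1,1)^{\mathsf T}$. Then

$$
F=g\,(\kappa_+\bar v,\ \kappa_+\bar u,\ -\kappa_-),\qquad H[\xi,\zeta]=\kappa_+(\xi_1\zeta_2+\xi_2\zeta_1)\,g .
$$

Thus $V=\operatorname{span}\{e_1,g\}$, condition $(H)_1$ holds, and the condition on the mean in Theorem 3.1 is (20).

Let the $d_i$ be distinct and $\mu>0$. A left eigenvector $\phi$ of $M_\mu$ with $\phi\cdot g=0$ would be an eigenvector of $D$. This is impossible, since $g$ has no zero entry. If $\phi_1=0$, the first column of the eigenvector equation gives $\phi\cdot g=0$. So $\phi\cdot g\neq0$ and $\phi_1\ne0$, and $(H)_2$ holds.

Direct computation gives

$$
\zeta=\big(X_2X_3+\kappa_+\bar uX_3+\kappa_-X_2,\ -\kappa_+\bar vX_3,\ \kappa_+\bar vX_2\big)^{\mathsf T},
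$$

and $\xi$ is given by the same formula with primes. Therefore

$$
H[\xi,\zeta]=-\kappa_+^2\bar v\,X_3X_3'\Big[X_2+X_2'+2\kappa_+\bar u+\kappa_-\Big(\frac{X_2}{X_3}+\frac{X_2'}{X_3'}\Big)\Big]g .
$$

For $i\ne2$ the bracket has exact order $\tau$. For $i=2$ it tends to

$$
\kappa_+\bar u+\kappa_-\Big(\frac{(d_1-d_2)\mu'}{(d_3-d_2)\mu+(d_1-d_2)\mu'}+\frac{d_2-d_1}{d_3-d_1}\Big).
$$

This is a nonconstant rational function of $\mu$, so it is nonzero for generic parameters. Thus (19) holds, and (a) follows.

(ii) *The uncontrolled system.* We claim that if $c=0$ and the conserved means of $u+w$ and $v+w$ are positive, then a nonnegative solution converges uniformly to the unique positive equilibrium with these means. This is known for smooth domains. We recall the usual arguments [10, 19] in a form that applies to the box.

Extend the solution by reflection to a torus. It is nonnegative and smooth on its maximal interval $(0,T_{\max})$, and $S=u+v+w$ is bounded in $L^1$. Fix $q>(n+2)/2$ and $0<2t_0<T_{\max}$. For $2t_0\le t<T_{\max}$, choose a cutoff $\chi$ in time that vanishes at $t-2t_0$ and equals one on $[t-t_0,t]$. The following norms are space-time norms over $(t-2t_0,t)$.

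Since $(\partial_t-d_1\Delta)(\chi u)\le CS$, and similarly for $v$, heat kernel estimates give

$$
\|\chi u\|_\infty+\|\chi v\|_\infty\le C\|S\|_q .
$$

Apply maximal $L^{2q}$ regularity to

$$
(\partial_t-d_3\Delta)\big(\chi(u+w)\big)=(d_1-d_3)\Delta(\chi u)+\chi'(u+w),
$$

and interpolate with $L^1$. This yields

$$
\|\chi S\|_{2q}\le C\|S\|_q\le C\|S\|_{2q}^{\vartheta}\qquad\text{for some }\vartheta<1 .
$$

So the $L^{2q}$ norm $b(t)$ of $S$ over $(t-t_0,t)$ satisfies $b(t)\le C(b(t)+b(t-t_0))^\vartheta$, and is bounded. Hence $u$ and $v$ are bounded, and so is $w$ by the maximum principle. The solution is global, and its orbit for $t\ge1$ is precompact in $C^2$.

Every solution with the two positive means is strictly positive for $t>0$. Consider the entropy

$$
\int_\Omega\Big(u\log\frac u{\bar u}+v\log\frac v{\bar v}+w\log\frac w{\bar w}-S\Big)dx .
$$

Its time derivative is

$$
-\int_\Omega\Big(d_1\frac{|\nabla u|^2}u+d_2\frac{|\nabla v|^2}v+d_3\frac{|\nabla w|^2}w+(\kappa_+uv-\kappa_-w)\log\frac{\kappa_+uv}{\kappa_-w}\Big)dx .
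$$

By LaSalle's principle, all limit points are constant equilibria. When $v+w$ is fixed, these satisfy $w=(v+w)\kappa_+u/(\kappa_-+\kappa_+u)$. They form a curve parametrized continuously and injectively by $u+w\in(0,\infty)$. This proves the claim.

(iii) *Moving along the equilibria.* If $u^0+w^0\equiv0$, first apply a small positive flux for a short time. By (ii), the free solution then approaches a point on the curve of equilibria with $v+w=\bar v+\bar w$.

Consider the compact arc from this point to $\bar y$. There is $\eta'\in(0,\eta]$ such that a solution starting within $\eta'$ of the arc exists and stays positive for one unit of time under any constant flux $|c_1|\le\eta'$. Such a flux changes the mean of $u+w$ by $c_1/\ell_1$.

Alternate these unit intervals with sufficiently long periods of free evolution. After finitely many steps the mean of $u+w$ equals $\bar u+\bar w$. Wait until (a) applies with $T=1$. Its estimates preserve both positivity and the bound $|c_j|\le\eta$. $\square$

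Some restriction on the parameters is unavoidable. For instance, if $d_2=d_3$, then $v+w$ solves an uncontrolled heat equation. The irreversible case $\kappa_-=0$ has no positive equilibrium and is not covered.

**Example 3.** Finally, consider the general quadratic kinetics $f(y)=Fy+\frac12H[y,y]$, to which analytic terms of higher order may be added. The pairs $(F,H)$ for which $V\ne\mathbb R^m$, or for which $(H)_2$ or $(H)_3$ fails, form an algebraic set. By Example 1 it is a proper subset. Theorem 3.1 therefore applies to all $(F,H)$ outside this set, for any number of species and almost every $(d,\ell)$.

For one species, nonresonance can be checked directly. Here

$$
p_\mu(s)=s-F+d_1\mu,\qquad q_{\mu,\mu'}(s)=s+d_1\mu,\qquad G_{\mu,\mu'}(t)=He^{d_1\mu t}.
$$

So Theorem 3.1 holds for $y_t=d_1\Delta y+f(y)$ whenever $f$ is analytic, $f(\bar y)=0$, $f''(\bar y)\ne0$, and none of the numbers $f'(\bar y)\ell_j^2/(\pi^2d_1)$ is a nonzero integer. For example, the equation $y_t=\Delta y+y^2$ is locally null controllable, in any time and in every three-dimensional box, by three uniform face fluxes. By Proposition 3.2, no finite number of scalar fluxes achieves this for $y_t=\Delta y$.

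## REFERENCES

[1] A. A. Agrachev and A. V. Sarychev, Navier–Stokes equations: controllability by means of low modes forcing, *J. Math. Fluid Mech.*, 7 (2005), 108–152.

[2] F. Ammar-Khodja, A. Benabdallah, M. González-Burgos and L. de Teresa, Recent results on the controllability of linear coupled parabolic problems: a survey, *Math. Control Relat. Fields*, 1 (2011), 267–306.

[3] S. A. Avdonin and S. A. Ivanov, *Families of Exponentials*, Cambridge University Press, 1995.

[4] W. Barthel, C. John and F. Tröltzsch, Optimal boundary control of a system of reaction diffusion equations, *Z. Angew. Math. Mech.*, 90 (2010), 966–982.

[5] K. Beauchard and F. Marbach, Unexpected quadratic behaviors for the small-time local null controllability of scalar-input parabolic equations, *J. Math. Pures Appl.*, 136 (2020), 22–91.

[6] A. Benabdallah, F. Boyer, M. González-Burgos and G. Olive, Sharp estimates of the one-dimensional boundary control cost for parabolic systems and application to the $N$-dimensional boundary null controllability in cylindrical domains, *SIAM J. Control Optim.*, 52 (2014), 2970–3001. See [2] for background on linear systems.

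[7] A. Carbery and J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, *Math. Res. Lett.*, 8 (2001), 233–248.

[8] J.-M. Coron, *Control and Nonlinearity*, American Mathematical Society, 2007.

[9] J.-M. Coron, S. Guerrero and L. Rosier, Null controllability of a parabolic system with a cubic coupling term, *SIAM J. Control Optim.*, 48 (2010), 5629–5653.

[10] L. Desvillettes and K. Fellner, Exponential decay toward equilibrium via entropy methods for reaction-diffusion equations, *J. Math. Anal. Appl.*, 319 (2006), 157–176.

[11] A. Duca, E. Pozzoli and C. Urbani, On the small-time bilinear control of a nonlinear heat equation: global approximate controllability and exact controllability to trajectories, arXiv:2407.10521.

[12] H. O. Fattorini and D. L. Russell, Exact controllability theorems for linear parabolic equations in one space dimension, *Arch. Rational Mech. Anal.*, 43 (1971), 272–292.

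[13] R. Griesse and S. Volkwein, A primal-dual active set strategy for optimal boundary control of a nonlinear reaction-diffusion system, *SIAM J. Control Optim.*, 44 (2005), 467–494.

[14] B. Laroche, P. Martin and P. Rouchon, Motion planning for the heat equation, *Internat. J. Robust Nonlinear Control*, 10 (2000), 629–643.

[15] K. Le Balc'h, Local controllability of reaction-diffusion systems around nonnegative stationary states, *ESAIM Control Optim. Calc. Var.*, 26 (2020), Paper No. 55.

[16] G. Lebeau and L. Robbiano, Contrôle exact de l'équation de la chaleur, *Comm. Partial Differential Equations*, 20 (1995), 335–356.

[17] J.-L. Lions and B. Malgrange, Sur l'unicité rétrograde dans les problèmes mixtes paraboliques, *Math. Scand.*, 8 (1960), 277–286.

[18] V. Nersesyan, Approximate controllability of nonlinear parabolic PDEs in arbitrary space dimension, *Math. Control Relat. Fields*, 11 (2021), 237–251.

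[19] M. Pierre, Global existence in reaction-diffusion systems with control of mass: a survey, *Milan J. Math.*, 78 (2010), 417–455.

[20] H. J. Sussmann, A general theorem on local controllability, *SIAM J. Control Optim.*, 25 (1987), 158–194.

[21] W. Yang, J. Sun and S. Zhang, Analysis of optimal boundary control for a three-dimensional reaction-diffusion system, *Numer. Algebra Control Optim.*, 7 (2017).
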